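# How Far Can a Rectangular Adversary Move the Visitation Measure? An Exact Constant and a Sharp Threshold for Robust Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robust Markov decision process (MDP) constrains nature one transition at a time, while nominal rollouts reveal only the nominal visitation measure. We determine what is lost in passing between the two. Consider a finite discounted MDP with $(s,a)$-rectangular uncertainty inside $\phi$-divergence balls, where $\phi$ is smooth with $\phi''>0$. Let $\kappa$ bound the expected discounted sum of the radii along a nominal trajectory, from every starting state. We ask for a constant $K$, depending only on $\phi$ and $\kappa$, such that every perturbed visitation measure is at most $K$ times a nominal one with a suitable restart distribution. Such a constant exists if and only if $\kappa<\phi(0)$. For the KL, reverse KL, $\chi^2$ and Hellinger divergences, the best constant is exactly $1/\ell$, where $\ell\le1$ solves $\phi(\ell)=\kappa$. The same threshold governs planning with an exact worst-case oracle, when $\kappa$ bounds the sum for all policies. Below it, a single-loop algorithm improves the robust objective monotonically and reaches accuracy $\epsilon H$, where $H=1/(1-\gamma)$, with $\mathcal O(\log(1/\epsilon))$ ordinary MDP solves. The constant depends only on $\phi$ and $\kappa$. Above it, for convex subsets of the balls known only through the oracle, every randomized algorithm with polynomially many queries needs a number of rounds that grows with $H$. The lower bound has order $H$ for Hellinger, $H/\log H$ for KL and $\sqrt H$ for $\chi^2$.**

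***Index Terms*—Robust Markov decision processes, visitation measure, $\phi$-divergence, conservative policy iteration, oracle complexity.**

## I. Introduction

Robust reinforcement learning seeks a policy that performs well under every transition model in an uncertainty set [2], [3]. The performance of a policy update depends on the states visited under the worst model. The learner, however, usually has access only to the nominal model.

The manuscript [1] proposes an appealing way to close this gap. Its robust conservative policy iteration (RCPI) replaces the uncertainty in the transitions by a distributionally robust optimization (DRO) problem over the nominal visitation measure. The aim is to retain the monotone improvement of conservative policy iteration [4] and of trust region methods [5].

Two steps of this program remain open. First, the radius of the visitation ball in [1, Theorem 5] comes from the intermediate value theorem. It depends on the objective, and no bound on it is given. Second, RCPI finds the worst model in an inner loop whose analysis assumes that the value is convex in the transition kernel. This is false in general: a reward reached through two successive uncertain transitions contributes a multiple of $p_1p_2$.

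We therefore ask when nominal visitation controls worst-case visitation, and whether robust planning is then as easy as ordinary planning. Both questions are decided by one nominal quantity, at the same threshold.

### A. Contributions

The *nominal budget* $\kappa$ is the largest expected discounted sum of uncertainty radii along a nominal trajectory. It can be computed by solving one ordinary MDP. All results concern finite discounted MDPs and smooth divergences with $\phi''>0$.

- **An exact transfer constant (Theorem 1).** Worst-case visitation is dominated by restarted nominal visitation, uniformly over all MDPs and discount factors, exactly when $\kappa<\phi(0)$. We find the best constant whenever $x^2\phi''(x)$ is nondecreasing. A two-state chain is asymptotically extremal. This gives a DRO lower bound on policy improvement that uses the nominal visitation of the current policy and has no term comparing two worst-case models (Corollary 1).
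- **Monotone planning below the threshold (Theorem 2).** Given exact oracles, a single-loop algorithm never decreases the robust objective. It converges geometrically at a rate independent of the discount factor and of the numbers of states and actions.
- **A lower bound above the threshold (Theorem 3).** If $\kappa>\phi(0)$ and the sets are arbitrary convex subsets of the balls, no algorithm with polynomially many oracle queries has such a rate. This holds even if MDP solves are free.

We do not prove sample complexity bounds.

### B. Related Work

*a) Coverage in robust reinforcement learning:* Analyses with linear function approximation commonly require a contraction condition, such as likelihood ratios below $1/\gamma$ [6], [7]. Offline analyses assume that the data cover the visitation measures of the perturbed models [8], [9]. Corollary 2 deduces coverage of this kind from nominal coverage.

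*b) Perturbation of Markov chains:* The usual resolvent argument, a relative of Khasminskii's lemma [10], works when the accumulated total variation distance is below one. A divergence $c$ allows total variation of order $\sqrt c$. For episodes of length $N$ that argument therefore needs $c\lesssim N^{-2}$, whereas Theorem 1 reaches the exact boundary $c=\phi(0)/N$. Entrywise perturbation bounds [11] depend on the number of states, and Hellinger simulation lemmas [12] are additive.

The closest qualitative antecedent is the stability of BMO martingales under a change of measure [13]. Our proofs use the Bellman-function method familiar from that area [14], the variational formula for divergences [15], and Pratt's comparison of risk aversion [16]. To our knowledge, the exact constant and the threshold are new.

*c) Robust policy iteration:* Our algorithm is built on Hoffman–Karp iteration for nature [17]. Its acceptance test follows the idea of high-confidence policy improvement [18]. The standard contraction factor for such iterations is $\gamma$ [19], [20], and the recent strongly polynomial bounds [21], [22] fix the discount factor. Faster rates are known under a small total variation condition [23] and for finite-horizon diffusions with controlled drift [24]. The quasipolynomial algorithm of [25] treats explicitly listed games and does not concern our oracle model.

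The lower bound for value iteration in [26] restricts the form of the iterates. Ours does not, and it adapts the layer-by-layer hiding used in parallel optimization [27].

## II. Preliminaries

### A. Robust reinforcement learning

The state space $\mathcal S$ and action space $\mathcal A$ are finite, rewards satisfy $r(s,a)\in[0,1]$, and $H=1/(1-\gamma)$ with $\gamma\in(0,1)$. For a transition matrix $P$ on $\mathcal S$, write $G_P=(I-\gamma P)^{-1}$. The visitation measure from an initial distribution $\mu$ is $\rho_P^\mu=\mu G_P$. Inequalities between vectors are entrywise.

Each pair $(s,a)$ has a nominal row $P_0(\cdot|s,a)$, a radius $c(s,a)\ge0$, and a compact set $\mathcal U_{s,a}$ with
$$P_0(\cdot|s,a)\in\mathcal U_{s,a}\subseteq\{p: D_\phi(p\,\|\,P_0(\cdot|s,a))\le c(s,a)\}.$$
A *model* $u$ selects one row from each set, and $u=0$ denotes the nominal model. A stationary policy $\pi$ and a model $u$ determine $P_{\pi,u}$, $G_{\pi,u}$, $\rho^\mu_{\pi,u}$ and the value $V^\pi_u$. Define
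$$T^\pi X(s)=\sum_a\pi(a|s)\Big[r(s,a)+\gamma\min_{p\in\mathcal U_{s,a}}p\cdot X\Big],$$
and let $\mathrm{Worst}(X)$ be a model attaining all the minima.

By [2], [3], the robust value $V^\pi=\min_uV^\pi_u$ is the fixed point of $T^\pi$. Moreover, $V^*=\max_\pi V^\pi$ is attained at all states by one policy and satisfies $V^*\ge T^\pi V^*$ for every $\pi$. For a fixed initial distribution $\mu_0$, put $\eta(\pi)=\mu_0\cdot V^\pi$ and $\eta^*=\mu_0\cdot V^*$.

### B. Divergences and the nominal budget

Throughout, $\phi$ is $C^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. The limits $\phi(0)$ and $\phi'(\infty)$ may be infinite. We set
$$D_\phi(p\|q)=\sum_{y:q(y)>0}q(y)\,\phi\Big(\frac{p(y)}{q(y)}\Big)+\phi'(\infty)\sum_{y:q(y)=0}p(y),$$
with $\infty\cdot0=0$.

The ratio $\phi(x)/(1-\sqrt x)^2$ has positive limits at $0$, $1$ and $\infty$, so it is bounded away from zero. Multiplying $\phi$ and $c$ by the same constant leaves the balls unchanged. We may therefore assume
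$$\phi(x)\ge(1-\sqrt x)^2.\tag{1}$$

With $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$, the nominal budget of a policy is
$$\kappa(\pi)=\|G_{\pi,0}\,c_\pi\|_\infty .$$
The nominal budget of the MDP is $\max_\pi\kappa(\pi)$. This is the largest optimal value of the nominal MDP with reward $c$.

More generally, the budget of a pair of transition matrices $(P,Q)$ is $\|G_QD\|_\infty$, where $D(s)=D_\phi(P(\cdot|s)\|Q(\cdot|s))$ is assumed finite. By joint convexity of $D_\phi$, the budget of $(P_{\pi,u},P_{\pi,0})$ is at most $\kappa(\pi)$.

## III. From Nominal Visitation to Monotone Robust Iteration

### A. The transfer constant

Let $K_\phi(\kappa)\in[1,\infty]$ be the smallest constant such that
$$\|G_P\,g\|_\infty\le K_\phi(\kappa)\,\|G_Q\,g\|_\infty\tag{2}$$
for every finite state space, every $\gamma$, every pair $(P,Q)$ of budget at most $\kappa$, and every cost $g\ge0$.

**Theorem 1.**

*(i) $K_\phi(\kappa)$ is finite if and only if $\kappa<\phi(0)$.*

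*(ii) Suppose $\kappa<\phi(0)$ and $x^2\phi''(x)$ is nondecreasing. Then*
$$K_\phi(\kappa)=1/\ell,\qquad\text{where }\ell\in(0,1]\text{ solves }\phi(\ell)=\kappa .$$

*(iii) Suppose $(P,Q)$ has budget at most $\kappa<\phi(0)$. For every initial distribution $\mu$ there is a distribution $\nu$ with*
$$\rho_P^\mu\le K_\phi(\kappa)\,\rho_Q^\nu .$$
*No smaller constant has this property for all such pairs.*

*Proof.* See Appendix B. □

Part (ii) says that, in the worst case over all chains, nature can do no better than slow down a single exit clock by the factor $\ell$. The following divergences satisfy both (1) and the hypothesis of (ii).

| Divergence | $\phi(x)$ | Threshold $\phi(0)$ | $K=K_\phi(\kappa)$ |
|---|---|---|---|
| KL | $x\log x-x+1$ | $1$ | $(1+\log K)/K=1-\kappa$ |
| $\chi^2$ | $(x-1)^2$ | $1$ | $(1-\sqrt\kappa)^{-1}$ |
| Squared Hellinger | $(1-\sqrt x)^2$ | $1$ | $(1-\sqrt\kappa)^{-2}$ |
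| Reverse KL | $x-1-\log x$ | $\infty$ | $\log K+1/K=1+\kappa$ |

The restart distribution $\nu$ may depend on $P$, and it cannot be replaced by $\mu$. Multiplying a transition probability $q$ by $x$ costs $q\phi(x)+\mathcal O(q^2)$. Letting $q\to0$ gives any likelihood ratio at an arbitrarily small budget.

Theorem 1 supplies a DRO surrogate of the kind sought in [1]. A change of policy and a change of model are charged to the same budget.

**Corollary 1.** *For policies $\pi,\pi'$, let $\bar A=T^{\pi'}V^\pi-V^\pi$ be the mean robust advantage, and let*
$$c'(s)=\sup_uD_\phi\big(P_{\pi',u}(\cdot|s)\,\|\,P_{\pi,0}(\cdot|s)\big),\qquad\kappa'=\|G_{\pi,0}\,c'\|_\infty .$$
*If $\kappa'<\phi(0)$, then*
$$\eta(\pi')-\eta(\pi)\ge\sup_{t\in\mathbb R}\Big\{Ht-K_\phi(\kappa')\,\big\|G_{\pi,0}(t-\bar A)_+\big\|_\infty\Big\},\tag{3}$$
*with equality at $\pi'=\pi$. For the KL divergence, $c'(s)\le\mathrm{KL}(\pi'(\cdot|s)\|\pi(\cdot|s))+c_{\pi'}(s)$.*

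The right side of (3) has the form of the dual formula for conditional value-at-risk. Given the robust advantage, it involves only nominal rollouts of $\pi$, taken from the least favorable starting state. We use (3) as a certificate and do not claim that maximizing it leads to an optimal policy.

**Corollary 2.** *Let $\kappa(\pi)<\phi(0)$ and $K=K_\phi(\kappa(\pi))$. For every positive data distribution $\omega$ on $\mathcal S$, every $\mu$, and every critic $X$,*
$$\max_u\big\|\rho^\mu_{\pi,u}/\omega\big\|_\infty\le K\max_s\big\|\rho^{\delta_s}_{\pi,0}/\omega\big\|_\infty,\qquad
\|X-V^\pi\|_\infty\le K\,\big\|G_{\pi,0}\,|X-T^\pi X|\,\big\|_\infty .$$

*Proof of both corollaries.* See Appendix B. □

### B. The algorithm

Define the worst-case accumulated radius
$$B(s)=\max_{\pi,u}\,(G_{\pi,u}\,4c_\pi)(s).$$
Suppose the MDP has nominal budget at most $\kappa$. Applying (2) with $g=4c_\pi$ gives the first of the two bounds
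$$\|B\|_\infty\le4\min\{\kappa K_\phi(\kappa),\;H\max c\},\tag{4}$$
and the second is immediate. The algorithm takes any $b>0$ with $b\ge\|B\|_\infty$ and sets
$$M=(\sqrt b+\sqrt{1+b})^2\le2+4b,\qquad\theta=1-1/M .$$

Let $\mathrm{Solve}(u)$ return a deterministic policy that is optimal at every state of the ordinary MDP $u$, together with its value.

**Algorithm 1** Single-loop conservative iteration

```
(π_0, X_0) ← Solve(nominal model);   σ_0 ← π_0;   Y_0 ← X_0
for k = 0, 1, 2, ... do
    u ← Worst(X_k);   v ← Worst(Y_k)
    (π_{k+1}, X_{k+1}) ← Solve(u)
    Y' ← value of σ_k in the model v
    L_k ← μ_0·X_k − M ‖X_k − X_{k+1}‖_∞
    if L_k ≥ μ_0·Y'  then  σ_{k+1} ← π_{k+1};   Y_{k+1} ← X_{k+1}
                     else  σ_{k+1} ← σ_k;       Y_{k+1} ← Y'
end for
```

The deployed policy is $\sigma_k$. The number $L_k$ is a lower bound on the robust objective of the candidate, and $\mu_0\cdot Y'$ is an upper bound on that of the deployed policy. Neither policy is ever evaluated robustly to completion.

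### C. Properties of the algorithm

**Theorem 2.** *The iterates of Algorithm 1 satisfy, for all $k\ge0$:*

*(i) $\eta(\sigma_{k+1})\ge\eta(\sigma_k)$;*

*(ii) $0\le X_k-V^*\le M\theta^kH$;*

*(iii) $\eta^*-\eta(\sigma_{k+1})\le2M^3\theta^kH$.*

*Hence $1+\lceil M\log(2M^3/\epsilon)\rceil$ iterations give an $\epsilon H$-optimal policy. If the nominal budget is at most $\kappa<\phi(0)$, one can take $M\le2+16\kappa K_\phi(\kappa)$, which does not depend on $\gamma$, $|\mathcal S|$ or $|\mathcal A|$.*

*Proof.* See Appendix C. □

To see whether the condition on $\kappa$ is needed, consider the following oracle model. An algorithm knows $r$, $\gamma$, $P_0$ and $c$. In each *round* it submits a batch of queries $(s,a,f)$, with $f$ a continuous function of a row. For each query it receives a minimizer of $f$ over $\mathcal U_{s,a}$. Computation between rounds is unlimited. Algorithm 1 uses one round per iteration, with linear functions $f$.

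**Theorem 3.** *Suppose $\phi(0)<\kappa<\infty$. There is a constant $a=a(\phi,\kappa)>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\in(0,1/2)$ and $J\ge1$, and let $m\ge4$ be an integer with $\phi(m)\le aH$. There is a distribution over robust MDPs, each with a valid oracle, such that:*

*(i) each MDP has two actions, convex uncertainty sets, nominal budget at most $\kappa$, and $\mathcal O(m^4\log(1/\epsilon)\log(10J))$ states;*

*(ii) every randomized algorithm that makes at most $J$ queries in fewer than*
$$\frac m8\log\frac1{2\epsilon}-1$$
*rounds returns an $\epsilon H$-optimal stationary policy with probability at most $3/5$.*

*Proof.* See Appendix D. □

The largest admissible $m$ tends to infinity with $H$. It has order $H$ for Hellinger, $H/\log H$ for KL, and $\sqrt H$ for $\chi^2$. Theorems 2 and 3 therefore place the boundary of horizon-free planning at $\kappa=\phi(0)$. Just above it, in the Hellinger case, the $\mathcal O(H\log(1/\epsilon))$ rounds of robust value iteration are already optimal in order.

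*Discussion of the assumptions:* Theorems 1 and 2 cover full divergence balls and all their compact subsets containing the nominal row. Theorem 3 uses proper subsets, because a full ball with known center and radius leaves nothing to learn from the oracle. We do not determine the round complexity at $\kappa=\phi(0)$ exactly.

## IV. Examples

*Episodic tasks.* Suppose every policy reaches an absorbing set within $N$ expected nominal steps from every state. Let the radius be $c$ outside this set and zero on it, so that the nominal budget is at most $cN$.

For $\chi^2$ balls with $c=1/(4N)$, Theorem 1 gives $K=2$. Nature can then at most double the expected total of any nonnegative cost, measured from the worst starting state. We can take $b=2$ and $M=5+2\sqrt6<10$. The error bound of Algorithm 1 thus falls by a factor $e$ every ten iterations, for all $N$ and $\gamma$. In contrast, at $c=1/N$ the two-state chain of Appendix B has an unbounded cost ratio as $N\to\infty$ and $\gamma\to1$.

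*Uncertain drift.* Consider a walk on a finite grid of spacing $\Delta$, with $\gamma=1-\Delta^2$. An unknown drift of size at most $\beta\le1/\Delta$ changes the step probabilities from $1/2$ to at most $(1\pm\beta\Delta)/2$. The $\chi^2$ radius is $\beta^2\Delta^2$, so the second bound in (4) gives $b=4\beta^2$. The rate in Theorem 2 is independent of the grid, although $H=\Delta^{-2}$ diverges.

## V. Conclusion

Restarted nominal visitation controls worst-case visitation, uniformly over MDPs, precisely when the nominal budget is below $\phi(0)$. For the standard smooth divergences we found the best constant. Below the threshold, monotone robust planning takes logarithmically many ordinary MDP solves. Above it, the number of oracle rounds must grow with the horizon in the worst case. Sampled oracles, $s$-rectangular sets, and the exact growth of the round complexity near the threshold remain open.

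## Appendix A: Useful Lemmas

We represent discounting by an extra state $\dagger$. For a transition matrix $P$, the row $\hat P_s$ puts mass $\gamma P(y|s)$ on $y\in\mathcal S$ and mass $1-\gamma$ on $\dagger$. Then $D_\phi(\hat P_s\|\hat Q_s)=\gamma D_\phi(P_s\|Q_s)$.

If $F(\dagger)=0$, then $F\ge g+\hat PF$ on $\mathcal S$ implies $F\ge G_Pg$. The same holds with both inequalities reversed, since $G_P$ has nonnegative entries.

**Lemma 1.** *Let $0\le\kappa<\tau<\phi(0)$. Let $\Psi$ be $C^1$ on $[-\tau,\tau]$, with $\Psi(0)=0$ and $\Psi'\ge1$ on $[-\tau,0]$. Suppose that*
$$x\Psi(z)\le z+\phi(x)\qquad\text{for }x\ge0,\ |z|\le\tau,\tag{5}$$
$$\Psi(y+z)-\Psi(y)\le\Psi'(y)\Psi(z)\qquad\text{for }y,\ y+z\in[-\tau,0].\tag{6}$$
*Then $K_\phi(\kappa)\le-\Psi(-\tau)/(\tau-\kappa)$.*

*Proof.* Dividing (5) by $x$ and letting $x\to\infty$ shows that $\Psi\le\phi'(\infty)$. Apply (5) with $x=p(y)/q(y)$ and sum against $q$. For any function $\xi$ with $|\xi|\le\tau$, this gives
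$$\mathbb E_p\Psi(\xi)\le\mathbb E_q\xi+D_\phi(p\|q).\tag{7}$$

Take $(P,Q)$ of budget at most $\kappa$ and a nonzero $g\ge0$. Scale $g$ so that $\|G_Qg\|_\infty=\tau-\kappa$. Put $Z=G_Q(g+D)$ and $Z(\dagger)=0$. Then
$$0\le Z\le\tau,\qquad\hat QZ=Z-g-D .$$
Define $F=\Psi(Z-\tau)-\Psi(-\tau)$, so that $F(\dagger)=0$ and $F\le-\Psi(-\tau)$.

Fix $s\in\mathcal S$, and let $y=Z(s)-\tau$ and $\xi=Z-Z(s)$. By (6) and then (7),
$$\hat PF(s)-F(s)\le\Psi'(y)\,\mathbb E_{\hat P_s}\Psi(\xi)\le\Psi'(y)\big(\hat QZ(s)-Z(s)+D(s)\big)=-\Psi'(y)g(s).$$
Since $\Psi'(y)\ge1$, we have $F\ge g+\hat PF$. Hence $G_Pg\le F\le-\Psi(-\tau)$. □

For the next lemma, put $\lambda=\sqrt{b(1+b)}-b$. Direct calculation gives
$$0<\lambda<\tfrac12,\qquad\lambda+b=M\lambda(1-\lambda).\tag{8}$$

**Lemma 2.** *Let $P,Q$ be transition matrices with $\sum_y(\sqrt{P(y|s)}-\sqrt{Q(y|s)})^2\le h(s)$ for all $s$. Let $0\le B\le b$ satisfy $B\ge h+\gamma PB$, and put $w=\lambda+B$. If $g\ge0$, $E\le g+\gamma PE$ and $E\le w$, then*
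$$E-G_Qg\le w-\lambda(1-\lambda).$$

*Proof.* Put $Z=w-E\ge0$ on $\mathcal S$ and $Z(\dagger)=\lambda$. The hypotheses give
$$\hat PZ+h\le Z+g .$$
Let $t=1-\lambda$ and
$$f(z)=t^2\Big(\frac1{z+t}-1\Big)_+,\qquad z\ge0 .$$
This function is nonincreasing and $1$-Lipschitz, with $f(\lambda)=0$ and $f(0)=\lambda(1-\lambda)$. Therefore
$$f(Z)\le g+f(Z+g)\le g+f(\hat PZ+h).\tag{9}$$

We claim that $f(\hat PZ+h)\le\hat Q[f(Z)]$ at each state $s$. Write $x=\hat PZ(s)+t$ and $h=h(s)$. If $x+h\ge1$, the left side is zero.

Otherwise, let $A=\sum_y\sqrt{\hat P_s(y)\hat Q_s(y)}$. Then $A\ge1-h/2$, so $A^2\ge1-h$. By Cauchy–Schwarz,
$$\mathbb E_{\hat Q_s}\frac1{Z+t}\ge\frac{A^2}{x}\ge\frac{1-h}{x}\ge\frac1{x+h}.$$
The last step holds because $(1-h)(x+h)=x+h(1-x-h)\ge x$. Since $f(z)\ge t^2(1/(z+t)-1)$, the claim follows.

By (9), $f(Z)\le g+\hat Q[f(Z)]$. Also $f(Z(\dagger))=0$, so $f(Z)\le G_Qg$. Finally, $z+f(z)\ge f(0)$, and thus
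$$E-G_Qg\le w-Z-f(Z)\le w-\lambda(1-\lambda).\qquad\square$$

From now on, $B$ is the function of Section III-B, $w=\lambda+B$, and $\|x\|_w=\max_s|x(s)|/w(s)$. By (8), $\max w/\min w\le M$.

**Lemma 3.** *Let $\pi$ be deterministic, and suppose $X\ge T^\pi X$ and $V\ge T^\pi V$. Let $u=\mathrm{Worst}(X)$ and $X'=V^\pi_u$. Then $X'\le X$, and*
$$\|(X'-V)_+\|_w\le\theta\,\|(X-V)_+\|_w,\tag{10}$$
$$X-V\le M\,\|X-X'\|_\infty.\tag{11}$$

*Proof.* Put $g=X-T^\pi X\ge0$ and $Q=P_{\pi,u}$. Writing $r_\pi$ for the reward under $\pi$, we have $T^\pi X=r_\pi+\gamma QX$. Hence $X-X'=G_Qg\ge0$.

Let $P=P_{\pi,\mathrm{Worst}(V)}$ and $E=X-V$. Since $V\ge r_\pi+\gamma PV$ and $T^\pi X\le r_\pi+\gamma PX$, we get $E\le g+\gamma PE$.

By (1) and the triangle inequality, the squared Hellinger distance between corresponding rows of $P$ and $Q$ is at most $h=4c_\pi$. The function $B$ is the optimal value of the MDP in which one player chooses both the action and the row. Its Bellman equation gives $B\ge h+\gamma PB$.

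Let $\alpha=\|E_+\|_w$. If $\alpha=0$, both claims are immediate. Otherwise, Lemma 2 applied to $E/\alpha$ and $g/\alpha$ gives
$$X'-V=E-G_Qg\le\alpha\big(w-\lambda(1-\lambda)\big).$$
By (8), $\lambda(1-\lambda)\ge w/M$, which proves (10).

At a state where $E=\alpha w$, the same inequality gives $G_Qg\ge\alpha\lambda(1-\lambda)$. Therefore
$$E\le\alpha(\lambda+b)=M\alpha\lambda(1-\lambda)\le M\|G_Qg\|_\infty,$$
which is (11). □

## Appendix B: Proof of Theorem 1 and Its Corollaries

*a) The extremal chain.* Fix $\ell\in(0,1)$ with $\phi(\ell)<\kappa$. Take two states, the second absorbing under both $P$ and $Q$. From the first state, $Q$ moves to the second with probability $\delta$, and $P$ does so with probability $\ell\delta$. Let $g$ be the indicator of the first state and $\gamma=1-\delta^2$.

As $\delta\to0$, at the first state,
$$D=\delta\phi(\ell)+\mathcal O(\delta^2),\qquad G_Qg=\frac{1+o(1)}\delta,\qquad G_Pg=\frac{1+o(1)}{\ell\delta}.$$
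The budget tends to $\phi(\ell)<\kappa$, so $K_\phi(\kappa)\ge1/\ell$.

If $\kappa\ge\phi(0)$, every $\ell\in(0,1)$ is allowed, and $K_\phi(\kappa)=\infty$. If $0<\kappa<\phi(0)$, letting $\phi(\ell)\uparrow\kappa$ gives the lower bound in (ii). If $\kappa=0$, then $P=Q$ and $K_\phi(0)=1$.

*b) Finiteness below the threshold.* Choose $\tau\in(\kappa,\phi(0))$ and $x_0\in(0,1)$ with $\phi(x_0)\ge\tau$. The ratio $\phi(x)/(x-1-\log x)$ has positive limits at $1$ and $\infty$. It is therefore at least some $1/A>0$ on $[x_0,\infty)$.

Take $\Psi(z)=(1-e^{-Az})/A$. Then $\Psi'\ge1$ on $[-\tau,0]$, and (6) holds with equality. It remains to check (5).

- If $x\ge x_0$, then $\sup_z\{x\Psi(z)-z\}=(x-1-\log x)/A\le\phi(x)$.
- If $x<x_0$ and $z\le0$, then $x\Psi(z)\le0\le z+\tau\le z+\phi(x)$.
- If $x<x_0$ and $z\ge0$, then $x\Psi(z)\le z$.

Lemma 1 completes the proof of (i).

*c) The exact constant.* Assume that $x^2\phi''(x)$ is nondecreasing and $0<\kappa<\phi(0)$. Put
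$$\zeta(x)=x\phi'(x)-\phi(x).$$
Then $\zeta'(x)=x\phi''(x)>0$ and $\zeta(1)=0$. For $x\ge1$ we have $\zeta'(x)\ge\phi''(1)/x$, so $\zeta(\infty)=\infty$.

Also $\zeta(0+)=-\phi(0)$. When $\phi(0)<\infty$, this follows from $\phi(x)-\phi(0)\le x\phi'(x)\le0$ on $(0,1)$. When $\phi(0)=\infty$, it follows from $\zeta\le-\phi$ on $(0,1)$.

Thus $\zeta$ has an increasing inverse $\chi$ on $(-\phi(0),\infty)$. Define $\Psi(z)=\phi'(\chi(z))$. Differentiating gives
$$\Psi'(z)=\frac1{\chi(z)},\qquad(\log\Psi')'(z)=-\frac1{\chi(z)^2\,\phi''(\chi(z))}.$$
In particular $\Psi(0)=0$, $\Psi'(0)=1$, and $\Psi'\ge1$ for $z\le0$. The tangent to $\phi$ at $\chi(z)$ is the line $x\mapsto x\Psi(z)-z$, which proves (5).

By the monotonicity hypothesis, $\log\Psi'$ is convex, and it vanishes at $0$. For $y\le0$, comparing its increments gives
$$\Psi'(y+t)\le\Psi'(y)\Psi'(t)\quad(t\ge0),\qquad\Psi'(y+t)\ge\Psi'(y)\Psi'(t)\quad(t\le0).$$
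Integrating in $t$ from $0$ to $z$ proves (6) for either sign of $z$.

Now let $\phi(\ell)=\kappa$ with $\ell<1$, and choose $\tau=-\zeta(\ell)=\kappa-\ell\phi'(\ell)$. Then $\kappa<\tau<\phi(0)$ and $\Psi(-\tau)=\phi'(\ell)$. Lemma 1 yields
$$K_\phi(\kappa)\le\frac{-\phi'(\ell)}{-\ell\phi'(\ell)}=\frac1\ell .$$
Together with part a), this proves (ii).

*d) The restart distribution.* Write $K=K_\phi(\kappa)$, and let $g$ and $\nu$ range over probability vectors. By the minimax theorem and (2),
$$\max_\nu\min_g\,(K\nu G_Q-\mu G_P)\,g=\min_g\big(K\|G_Qg\|_\infty-\mu G_Pg\big)\ge0 .$$
A maximizing $\nu$ satisfies $\mu G_P\le K\nu G_Q$. Conversely, domination for all point masses $\mu$ implies (2) with the same constant. This proves (iii). □

*e) The corollaries.* For any vector $X$, put $u=\mathrm{Worst}(V^\pi)$ and $v=\mathrm{Worst}(X)$. From $V^\pi=r_\pi+\gamma P_{\pi,u}V^\pi$ and $T^\pi X\le r_\pi+\gamma P_{\pi,u}X$ we get the first inequality below. From $V^\pi\le r_\pi+\gamma P_{\pi,v}V^\pi$ and $T^\pi X=r_\pi+\gamma P_{\pi,v}X$ we get the second:
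$$X-V^\pi\le G_{\pi,u}(X-T^\pi X),\qquad V^\pi-X\le G_{\pi,v}(T^\pi X-X).\tag{12}$$
Applying (2) to $|X-T^\pi X|$ gives the second claim of Corollary 2. Its first claim follows from Theorem 1(iii).

For Corollary 1, apply the first inequality in (12) to the policy $\pi'$, with $X=V^\pi$. This gives $V^{\pi'}-V^\pi\ge G_{\pi',u}\bar A$ for a model $u$, which is the improvement lemma of [1]. Since $\bar A\ge t-(t-\bar A)_+$ and $G_{\pi',u}\mathbf 1=H\mathbf 1$, inequality (2) for the pair $(P_{\pi',u},P_{\pi,0})$ gives (3).

At $\pi'=\pi$ we have $\bar A=0$, and $t=0$ attains equality. The bound on $c'$ for KL follows from the chain rule and data processing. □

## Appendix C: Proof of Theorem 2

Each $X_k$ is the optimal value of an admissible model. Hence $X_k\ge V^*$, and $X_k\ge T^\pi X_k$ for every $\pi$. Each $Y_k$ is the value of $\sigma_k$ in an admissible model. Hence $Y_k\ge V^{\sigma_k}$ and $Y_k\ge T^{\sigma_k}Y_k$. Likewise $Y'\ge V^{\sigma_k}$.

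*a) Convergence of the values.* Apply Lemma 3 with $\pi=\pi_{k+1}$, $X=X_k$ and $V=V^*$. Then $X'=X_{k+1}\le X_k$, and
$$\|X_{k+1}-V^*\|_w\le\theta\,\|X_k-V^*\|_w .$$
Since $X_0-V^*\le H$ and $\max w/\min w\le M$, claim (ii) follows. In particular,
$$\|X_k-X_{k+1}\|_\infty\le M\theta^kH .$$

*b) Monotonicity.* Apply (11) with the same $\pi$ and $X$, but with $V=V^{\pi_{k+1}}$:
$$X_k-V^{\pi_{k+1}}\le M\|X_k-X_{k+1}\|_\infty\le M^2\theta^kH.\tag{13}$$
Together with $X_k\ge V^*$, this gives
$$\eta^*-M^2\theta^kH\le L_k\le\eta(\pi_{k+1}).\tag{14}$$
If the candidate is accepted, then $\eta(\pi_{k+1})\ge L_k\ge\mu_0\cdot Y'\ge\eta(\sigma_k)$. Otherwise the deployed policy is unchanged. This proves (i).

*c) Convergence of the policies.* We first show that
$$\|Y_{k+1}-V^{\sigma_{k+1}}\|_\infty\le M^3\theta^kH.\tag{15}$$
In an iteration $j$ without acceptance, (10) with $\pi=\sigma_j$ and $V=V^{\sigma_j}$ shows that this error contracts by $\theta$ in $\|\cdot\|_w$. If no candidate has been accepted up to iteration $k$, the error is therefore at most $M\theta^{k+1}H$.

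Otherwise, let $i\le k$ be the last accepting iteration. Then $Y_{i+1}=X_{i+1}\le X_i$, so by (13) the error after iteration $i$ is at most $M^2\theta^iH$. The remaining $k-i$ iterations multiply this bound by at most $M\theta^{k-i}$. This proves (15).

If iteration $k$ accepts, (iii) follows from (14). If it rejects, then $\mu_0\cdot Y_{k+1}>L_k$, and (14) and (15) give
$$\eta(\sigma_{k+1})\ge L_k-M^3\theta^kH\ge\eta^*-2M^3\theta^kH .$$
The final statements of the theorem follow from $\theta\le e^{-1/M}$ and (4). □

## Appendix D: Proof of Theorem 3

Nature will spend $\phi(0)$ of its budget to cancel a nominal exit. It then uses the remainder to steer through a long sequence of hidden sets.

### A. The instances

Choose $\delta\in(0,1/4]$, and then $a\in(0,\delta/4]$, so that
$$\frac{\phi(1+2\delta)}\delta\le\frac{\kappa-\phi(0)}2,\qquad\frac{a(4\phi(0)+1)}\delta\le\frac{\kappa-\phi(0)}2.\tag{16}$$
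This is possible because $\phi'(1)=0$. Put
$$n=\Big\lceil\frac m8\log\frac1{2\epsilon}\Big\rceil-1,\qquad d=\Big\lceil\frac{m^2}2\log(10J)\Big\rceil,\qquad\alpha=\frac{m/2-1}{\gamma H}.$$
If $n=0$, claim (ii) is vacuous, so assume $n\ge1$. By (1), $m\le4\phi(m)$ for $m\ge4$. Hence $\alpha\le m/H\le4a\le\delta$.

The states are an initial state $s_0$, which forms layer $0$; layers $1,\dots,n$ of $md$ states each; and a safe state. In each layer $i\ge1$, choose a uniformly random subset $E_i$ of size $d$. Choose one of the two actions at $s_0$ uniformly and call it *exposed*. All these choices are independent. At other states the two actions are identical.

The safe state and the states in layer $n$ are absorbing and have radius zero. The reward is $0$ on $E_n$ and $1$ elsewhere.

From a state in layer $i<n$, the nominal row goes to the safe state with probability $\delta$. It goes to a uniform state of layer $i+1$ with probability $\alpha$, and otherwise stays in place.

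For a distribution $q$ on layer $i+1$, let $R(q)$ be the row that jumps according to $q$ with probability $\alpha$ and otherwise stays in place. Define
$$\mathcal Q=\{q:q\le1/d\},\qquad\mathcal Q^-=\{q\in\mathcal Q:q(E_{i+1})\le2/m\}.$$
At states of $E_i$, and for the exposed action at $s_0$, the uncertainty set is the convex hull of the nominal row and $R(\mathcal Q)$. We call this the *large set*. Elsewhere it is the convex hull of the nominal row and $R(\mathcal Q^-)$.

### B. The budget

For $q\in\mathcal Q$, the likelihood ratio to the uniform distribution lies in $[0,m]$ and has mean $1$. By convexity, the divergence of $q$ from uniform is at most $\phi(0)+\phi(m)/m$. Also $1-\delta-\alpha\ge1/2$. Every admissible row therefore lies within the radius
$$c=\delta\phi(0)+\phi(1+2\delta)+\alpha\Big(\phi(0)+\frac{\phi(m)}m\Big),$$
and the last term is at most $a(4\phi(0)+1)$.

A nominal trajectory spends at most $1/\delta$ expected steps in layers $0,\dots,n-1$. By (16), the nominal budget is at most $c/\delta\le\kappa$. There are $nmd+2$ states, which proves (i).

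### C. The value gap

Nature maximizes the shortfall $C=H-V\ge0$. It never prefers the nominal row to $R(\text{uniform})$, because the safe state has shortfall zero. A row $R(q)$ gives
$$C(s)=\beta\,\mathbb E_qC,\qquad\beta=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}=1-\frac2m .$$

In layer $n$, the shortfall is $H$ on $E_n$ and $0$ elsewhere. Suppose that in layer $i+1$ it is constant on $E_{i+1}$ and on its complement, and is larger on $E_{i+1}$ by $\Gamma>0$. The best $q\in\mathcal Q$ puts mass $1$ on $E_{i+1}$, and the best $q\in\mathcal Q^-$ puts mass $2/m$ there. The corresponding gap in layer $i$ is therefore $\beta(1-2/m)\Gamma=\beta^2\Gamma$.

By induction, a policy that plays the exposed action with probability $x$ loses $x\beta^{2n}H$ at $s_0$. Since $m\ge4$,
$$\beta^{2n}\ge e^{-8n/m}>2\epsilon .$$
An $\epsilon H$-optimal policy must thus have $x<1/2$, and so it identifies the exposed action.

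### D. The oracle reveals one layer per round

For each query in a layer $i<n$, fix a minimizer over the large set, chosen without reference to the hidden sets. Call it the *default answer*. It is a convex combination of the nominal row and some $R(q)$ with $q\in\mathcal Q$. The oracle returns the default answer whenever it is admissible, and otherwise returns a fixed true minimizer. The default answer is admissible whenever $q(E_{i+1})\le2/m$.

Suppose $q$ is independent of $E_{i+1}$. Then $q(E_{i+1})$ is a sum of $d$ draws without replacement from numbers in $[0,1/d]$, and its mean is $1/m$. Hoeffding's inequality, which also holds for sampling without replacement [28, Theorems 2 and 4], gives
$$\Pr\big(q(E_{i+1})>2/m\big)\le e^{-2d/m^2}\le\frac1{10J}.\tag{17}$$

An algorithm as in (ii) uses at most $n-1$ rounds. Fix its random seed and consider a simulated run. In round $j$, queries in layers $i\ge n-j$ are answered by the true oracle, and queries in lower layers receive their default answers.

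By induction, the queries of round $j$ depend only on $E_{n-j+1},\dots,E_n$. A query answered by default has $i+1\le n-j$, so (17) applies to it. By a union bound over at most $J$ queries, the simulated and true runs coincide with probability at least $9/10$.

The simulated run never consults the true oracle in layer $0$. Its output is therefore independent of the exposed action and identifies it with probability at most $1/2$. The true run succeeds with probability at most $1/2+1/10=3/5$. Averaging over the seed proves (ii). □

## References

[1] "A sample article using IEEEtran.cls for IEEE journals and transactions," manuscript introducing robust conservative policy iteration, circulated under a template title.

[2] G. N. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, 2005.

[3] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Oper. Res.*, 2005.

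[4] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[5] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz, "Trust region policy optimization," *ICML*, 2015.

[6] A. Tamar, S. Mannor, and H. Xu, "Scaling up robust MDPs using function approximation," *ICML*, 2014.

[7] K. P. Badrinath and D. Kalathil, "Robust reinforcement learning using least squares policy iteration with provable performance guarantees," *ICML*, 2021.

[8] L. Shi and Y. Chi, "Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity," *JMLR*, 2024.

[9] J. Blanchet, M. Lu, T. Zhang, and H. Zhong, "Double pessimism is provably efficient for distributionally robust offline reinforcement learning," *NeurIPS*, 2023.

[10] R. Z. Khasminskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, 1959.

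[11] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, 1993.

[12] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," *ICLR*, 2025.

[13] N. Kazamaki, *Continuous Exponential Martingales and BMO*. Springer, 1994.

[14] L. Slavin and V. Vasyunin, "Sharp results in the integral-form John–Nirenberg inequality," *Trans. Amer. Math. Soc.*, 2011.

[15] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: The optimized certainty equivalent," *Math. Finance*, 2007.

[16] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, 1964.

[17] A. J. Hoffman and R. M. Karp, "On nonterminating stochastic games," *Management Sci.*, 1966.

[18] P. Thomas, G. Theocharous, and M. Ghavamzadeh, "High confidence policy improvement," *ICML*, 2015.

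[19] T. D. Hansen, P. B. Miltersen, and U. Zwick, "Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor," *J. ACM*, 2013.

[20] C. P. Ho, M. Petrik, and W. Wiesemann, "Partial policy iteration for $L_1$-robust Markov decision processes," *JMLR*, 2021.

[21] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano, "Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs," arXiv:2601.23229, 2026.

[22] H. Zhong and Y. Ye, "Linear programming representations and strongly polynomial algorithms for robust Markov decision processes," arXiv:2610.02131, 2026.

[23] M. S. Santos and J. Rust, "Convergence properties of policy iteration," *SIAM J. Control Optim.*, 2004.

[24] B. Kerimkulov, D. Šiška, and Ł. Szpruch, "Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions," arXiv:1812.07846, 2018.

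[25] OpenAI, "Turn-based stochastic mean-payoff games in deterministic quasipolynomial time," preprint, github.com/openai/math, 2026.

[26] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, 2023.

[27] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[28] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
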